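\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\calM}{\mathcal M}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{\bf Counting Clusters of Time Series with an Absolute Projection Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each cluster of time series has its own factors, one may count the
clusters by counting the eigenvalues of $|P|$ which reach one. Here $P$
projects onto the cluster-specific loading space and the absolute value is
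entrywise. We ask when this count is right. We prove that the supremum of the
second eigenvalue of $|P|$, over all real orthogonal projections of rank
$s\ge2$, is the maximal absolute projection constant in dimension
$\lfloor s/2\rfloor$. A cluster which cannot be split is counted exactly once
if it has at most three factors, while for every $s\ge4$ some such cluster
with $s$ factors is counted at least $s-2$ times. We also show that a common
factor can make the estimator of Zhang, Pan, Yao and Zhou (2024), proposed as
an upper bound, too small. Under their conditions soft thresholding restores
the upper bound, and gives a consistent estimator when every cluster has at
most three factors and is not too close to splitting.
\end{abstract}

\section{Introduction}

Most clustering procedures need to be told how many clusters to find. For a
large panel of time series, a factor model makes this number a parameter: all
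the series load on a few common factors, and a cluster is a set of series
which share some further factors. Ando and Bai (2017) fitted such a model by
iterative least squares. Zhang et al.\ (2024), referred to as ZPYZ below, used
the eigenanalysis of Lam and Yao (2012) and allowed the number of clusters to
diverge. He et al.\ (2025) extended that approach to matrix-valued series. The
clusters appear as the diagonal blocks of the projection $P$ onto the
cluster-specific loading space. The same observation underlies the shape
interaction matrix in subspace clustering (Costeira and Kanade 1998, Ji et
al.\ 2015).

ZPYZ proposed a simple way to count the blocks: replace the entries of the
estimated projection by their absolute values, and count the eigenvalues above
$1-1/\log n$, where $n$ is the sample size. Every block of $|P|$ has an
eigenvalue of at least one, so they presented the count as an upper bound.
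They also observed that it is often exact, especially when the clusters have
few factors. We ask how many factors a cluster may have before it can be
counted twice. This amounts to asking how large the \emph{second} eigenvalue
of $|P|$ can be when $P$ has a given rank.

The \emph{first} eigenvalue has a long history. Its supremum over the
projections of rank $k$ is the maximal absolute projection constant
$\Lambda_k$ of Banach space theory; see Chalmers and Lewicki (2010) and
Theorem 1.4 of Basso (2020). The former paper proved Gr\"unbaum's conjecture
that $\Lambda_2=4/3$. Der\c{e}gowska and Lewandowska (2023) proved a general
bound which is sharp for $k=2,3,7,23$, and Sivashankar et al.\ (2026) used
these constants to bound the eigenvalues of graphs. The only general bound we
know for the second eigenvalue is in Lemma 3.3 of Basso (2020) and its proof.
It rests on the fact that the squared eigenvalues of $|P|$ add up to the rank
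$s$. This yields the uniform bound $\sqrt{s/2}$, which exceeds one as soon as
$s\ge3$.

Our results are as follows. (i) For every $s\ge2$ the supremum of the second
eigenvalue is exactly $\Lambda_{\lfloor s/2\rfloor}$. It equals one if and
only if $s\le3$. (ii) In ranks two and three, the gap between one and the
second eigenvalue is bounded on both sides by powers of the distance from the
loadings to those of two separate clusters. In each rank $s\ge4$, a cluster
which cannot be split may have $s-2$ eigenvalues above one. (iii) The common
factors leave a residue which is negligible entry by entry, but need not be
negligible in spectral norm. It can make the count of ZPYZ too small, and soft
thresholding removes it. For the thresholded count, three is the largest
number of factors per cluster for which consistency is guaranteed under the
conditions of Section \ref{s:model} when the clusters stay away from
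splitting.

Section \ref{s:model} gives the model and Section \ref{s:rules} the two
counting rules. The results on projection matrices are in Section
\ref{s:spec}, which can be read on its own. Section \ref{s:asy} draws the
statistical conclusions, and Section \ref{s:misc} contains some comments. The
proofs are in the Supplementary Material at the end.

All matrices are real, and `projection' means orthogonal projection. For a
matrix $X$ we write $\|X\|$ and $\|X\|_F$ for its spectral and Frobenius
norms, $\calM(X)$ for its column space, and $|X|$ for its entrywise absolute
value. The eigenvalues of a symmetric $X$ are $\la_1(X)\ge\la_2(X)\ge\cdots$,
and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We put
$x_+=\max(x,0)$. Constants $C$ do not depend on $n$ or $p$.

\section{Models}\label{s:model}

Following ZPYZ, we observe the $p$-vectors $y_1,\dots,y_n$ which, after an
unknown permutation of the components, satisfy
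\begin{equation}\label{model}
y_t=Ax_t+Bz_t+\varepsilon_t,\qquad
B=\begin{pmatrix}\diag(B_1,\dots,B_d)\\ 0\end{pmatrix}.
\end{equation}
The $p\times r_0$ matrix $A$ carries the loadings on the common factors $x_t$,
and $\varepsilon_t$ is idiosyncratic. The $j$-th cluster has $p_j$ series and
$r_j\ge1$ factors of its own, with the $p_j\times r_j$ loading matrix $B_j$.
The final block of zero rows, which may be empty, corresponds to the series
outside all clusters. Put $r=r_1+\dots+r_d$. The parameter of interest is $d$,
which may diverge.

\begin{assu}\label{a:size}
$n,p\to\infty$ with $n=O(p)$, and $\max_{0\le j\le d}r_j\le C$. For a fixed
$\delta\in(0,1)$, $C^{-1}p^{1-\delta}\le p_j\le Cp^{1-\delta}$ for
$1\le j\le d$.
\end{assu}

\begin{assu}\label{a:load}
$A^\top A=I_{r_0}$, $B^\top B=I_r$, and $\|A^\top B\|\le q_0$ for a constant
$q_0<1$. The rows of $A$ have squared norms at most $Cp^{-1}$, and those of
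$B$ at most $Cp^{\delta-1}$.
\end{assu}

Let $\Pi=BB^\top$, and let $P_*$ be the projection onto
$\calM\{(I_p-AA^\top)B\}$. ZPYZ remove the common factors before estimating
the other loadings, so their $\wh B\wh B^\top$ estimates $P_*$ rather than
$\Pi$. The time series enter our analysis only through the next condition.

\begin{assu}\label{a:est}
$\wh P$ is a symmetric estimator with $\|\wh P-P_*\|_F=o_p(1/\log n)$.
\end{assu}

\begin{rmk}\label{r:assu}
We use the numbering in the arXiv version of ZPYZ. The conditions on the
dimensions and loadings above follow from their Assumptions 1, 2 and 5. Their
Theorem 2 states that, under their Assumptions 1--4 with $n=O(p)$ and
$p^\delta r=o(n)$,
\[
\|\wh B\wh B^\top-P_*\|_F=O_p(p^{\delta/2}r^{1/2}n^{-1/2}+p^{-\delta/2}).
\]
Hence $\wh P=\wh B\wh B^\top$ satisfies Assumption \ref{a:est} if in addition
$p^\delta r\log^2n=o(n)$, which is the condition under which they study their
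count.
\end{rmk}

For $d$ to be well defined, no cluster should split into two. We quantify this
as follows. Let $U$ be an $m\times s$ matrix with $U^\top U=I_s$ and rows
$u_1^\top,\dots,u_m^\top$. Put $\eta(U)=1$ if $s=1$, and otherwise
\begin{equation}\label{eta}
\eta(U)=\min_E\sum_{i=1}^m\min\big\{\|Eu_i\|^2,\ \|(I_s-E)u_i\|^2\big\},
\end{equation}
where $E$ runs over the $s\times s$ projections other than $0$ and $I_s$. Thus
$\eta(U)$ is the smallest sum of squared loadings which must be discarded,
after a rotation of the factors, to obtain two groups with no factor in
common. A projection $E$ of rank one shows that $\eta(U)\le1$. Moreover
$\eta(U)=0$ if and only if $UU^\top$ can be permuted into block diagonal form
with two nonzero blocks. ZPYZ exclude this case in their Assumption 2.

\section{Two counting rules}\label{s:rules}

\begin{description}
\item[Rule 1] (The count of ZPYZ.) Let $\wh d$ be the number of eigenvalues of
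$|\wh P|$ above $1-1/\log n$.
\item[Rule 2] (The thresholded count.) Let $\wt K$ be the $p\times p$ matrix
with entries
\[
\wt K_{il}=\big(|\wh P_{il}|-p^{-1}\log p\big)_+ .
\]
Let $\wt d$ be the number of eigenvalues of $\wt K$ above $1-1/\log n$.
\end{description}

\begin{rmk}
The entries of $P_*-\Pi$ are $O(p^{-1})$, while those within a block of $\Pi$
have root mean square of order $p^{\delta-1}$. The threshold lies between
these orders and does not involve the unknown $\delta$. It is needed because a
$p\times p$ matrix with entries of order $p^{-1}$ may have spectral norm of
order one.
\end{rmk}

\begin{example}\label{ex}
Take $d$ clusters of size $m$, with $d$ and $m$ even, $p=dm$ and $m$ of order
$p^{1-\delta}$. Let $r_0=r_1=\dots=r_d=1$ and $B_j=m^{-1/2}(1,\dots,1)^\top$,
so that $|\Pi|=\Pi$. Define two unit vectors. On each of the first $d/2$
clusters, $v$ takes the values $\pm(2/p)^{1/2}$ equally often. On the other
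clusters $w$ equals $(2/p)^{1/2}$. Both vanish elsewhere. Then $\Pi v=0$,
while $w$ and $\bar v=|v|$ are orthonormal vectors in $\calM(B)$.

Let $A=(4v+3w)/5$. Then $\|A^\top B\|=3/5$ and
\[
P_*-\Pi=vv^\top-AA^\top
=\tfrac9{25}(vv^\top-ww^\top)-\tfrac{12}{25}(vw^\top+wv^\top).
\]
The four outer products on the right have disjoint supports. Therefore
\[
|\Pi|+|P_*-\Pi|=\Pi+\tfrac9{25}(\bar v\bar v^\top+ww^\top)
+\tfrac{12}{25}(\bar vw^\top+w\bar v^\top).
\]
The nonzero eigenvalues of this matrix are $46/25$, $22/25$, and $1$ with
multiplicity $d-2$. By Theorem \ref{t:approx} below,
$\Pr(\wh d=d-1)\to1$ for every $\wh P$ satisfying Assumption \ref{a:est},
including $\wh P=P_*$.

These loadings satisfy Assumptions 1, 2 and 5 of ZPYZ, whose Assumptions 3 and
4 concern the factors and the noise. In view of Remark \ref{r:assu}, the
conclusion $\Pr(\wh d\ge d)\to1$ of their Theorem 6 needs an additional
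condition. Theorem \ref{t:count} below supplies one.
\end{example}

\section{Spectral properties of absolute projection matrices}\label{s:spec}

Let $\mathcal P_s$ be the set of the projection matrices of rank $s$, of all
orders, and put
\begin{equation}\label{Lambda}
\Lambda_k=\sup_{P\in\mathcal P_k}\la_1(|P|).
\end{equation}
Our proofs use only this definition of $\Lambda_k$. Clearly $\Lambda_1=1$, and
taking direct sums shows that $\Lambda_k$ is nondecreasing in $k$. Theorem
\ref{t:main} is the main result of the paper.

\begin{theorem}\label{t:main}
For every integer $s\ge2$,
\[
\sup_{P\in\mathcal P_s}\la_2(|P|)=\Lambda_{\lfloor s/2\rfloor}.
\]
\end{theorem}

\begin{rmk}
(i) The known values of $\Lambda_k$ (Chalmers and Lewicki 2010,
Der\c{e}gowska and Lewandowska 2023) give the following sharp bounds.
\[
\begin{array}{c|ccccc}
s&2,\,3&4,\,5&6,\,7&14,\,15&46,\,47\\ \hline
\sup\la_2(|P|)&1&4/3&(1+\sqrt5)/2&5/2&14/3
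\end{array}
\]

(ii) The proof begins by splitting a second eigenvector into its positive and
negative parts. This device is classical (Fiedler 1975). For even $s$ it gives
the result quickly, since one of the two parts carries at most half of the
trace of $P$; compare the bound of Hong (1988) for the second eigenvalue of a
graph. The difficulty is to show that the extra dimension in rank $2k+1$ gains
nothing. Both parts may then have Rayleigh quotients above $\Lambda_k$. We
prove that their interaction is at least the geometric mean of the two
excesses, which is exactly enough to cancel the gain.
\end{rmk}

To count clusters from data we need the second eigenvalue to stay away from
one. The next theorem is an analogue of Cheeger's inequality, with $\eta$ in
the role of the conductance. Its constants do not depend on the size of the
cluster.

\begin{theorem}\label{t:gap}
Let $U$ have $s$ orthonormal columns. If $s\in\{2,3\}$, then
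\[
\{\eta(U)/232\}^4\ \le\ 1-\la_2(|UU^\top|)\ \le\ 4\,\eta(U)^{1/2}.
\]
The second inequality holds for all $s\ge2$.
\end{theorem}

Hence, if $s\le3$ and $\eta(U)>0$, exactly one eigenvalue of $|UU^\top|$ is at
least one. With more factors the count can be nearly as large as the number of
factors.

\begin{theorem}\label{t:many}
For every $s\ge4$ there is an $s^2\times s$ matrix $U$ with orthonormal
columns and no zero rows, such that $\eta(U)>0$ and
$\la_{s-2}(|UU^\top|)>1$. On the other hand, $\la_s(|UU^\top|)<1$ for every
$U$ with $s\ge2$ orthonormal columns and $\eta(U)>0$.
\end{theorem}

\begin{rmk}
(i) The construction uses a nonnegative symmetric matrix with zero diagonal
and only two nonpositive eigenvalues. The existence of such matrices is due to
Charles et al.\ (2013). We write one down in the proof.

(ii) Theorem \ref{t:main} says that direct sums are extremal for $\la_2$. One
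might then expect $\sup_{P\in\mathcal P_s}\la_j(|P|)=\Lambda_{\lfloor
s/j\rfloor}$ in general. Theorem \ref{t:many} with $s=j+2$ shows that this
formula fails for every $j\ge3$.
\end{rmk}

\section{Asymptotic properties of the counts}\label{s:asy}

We first identify the matrices whose eigenvalues the two rules actually count.

\begin{theorem}\label{t:approx}
Let Assumptions \ref{a:size}--\ref{a:est} hold, and put $\Delta=P_*-\Pi$. Then
$\max_{i,l}|\Delta_{il}|=O(p^{-1})$, $\|\Delta\|_F^2=2\|A^\top B\|_F^2$, and
\begin{align}
\big\|\,|\wh P|-|\Pi|-|\Delta|\,\big\|&=o_p(1/\log n),\label{ap1}\\
\big\|\,\wt K-|\Pi|\,\big\|&=o_p(1/\log n).\label{ap2}
\end{align}
\end{theorem}

\begin{theorem}\label{t:count}
Let Assumptions \ref{a:size}--\ref{a:est} hold.
\begin{enumerate}
\item[(i)] $\Pr(\wt d\ge d)\to1$.
\item[(ii)] If $r_j\le3$ for $1\le j\le d$ and
$\min_j\eta(B_j)^4\log n\to\infty$, then $\Pr(\wt d=d)\to1$.
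\item[(iii)] For every fixed $s\ge4$ there is a sequence of loadings
satisfying Assumptions \ref{a:size} and \ref{a:load}, with
$r_1=\dots=r_d=s$, $A^\top B=0$ and all $\eta(B_j)$ equal to a positive
constant, for which $\Pr\{\wt d\ge(s-2)d\}\to1$.
\end{enumerate}
The same statements hold for $\wh d$ provided that
$\|A^\top B\|_F=o(1/\log n)$.
\end{theorem}

\begin{rmk}
Some condition on $\eta$ is needed in (ii). If
$\min_j\eta(B_j)\log^2n\to0$, then Theorem \ref{t:gap} gives
$\la_{d+1}(|\Pi|)\ge1-o(1/\log n)$, and $\Pr(\wt d>d)\to1$ by (\ref{ap2}).
\end{rmk}

Theorem \ref{t:count}(iii) is a worst-case statement. ZPYZ drew their
simulated loadings from a uniform distribution, with two factors per cluster.
For that distribution no overcounting occurs in the limit, whatever the
bounded number of factors.

\begin{theorem}\label{t:unif}
Let Assumption \ref{a:size} hold, and let each $\calM(B_j)$ be the column
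space of a $p_j\times r_j$ matrix with independent entries, uniform on
$(-1,1)$. With $B_j^\top B_j=I_{r_j}$,
\[
\max_{1\le j\le d}\la_2(|B_jB_j^\top|)\le\sqrt6/\pi+o_p(1).
\]
If in addition Assumption \ref{a:load} holds with probability tending to one
and Assumption \ref{a:est} holds, then $\Pr(\wt d=d)\to1$.
\end{theorem}

\section{Miscellaneous comments}\label{s:misc}

\noindent{\bf Other transformations}. The limit of three factors is a property
of the absolute value, not an obstacle to identifying $d$. After the zero rows
are removed, the matrix with entries $\Pi_{il}^2/\Pi_{ii}$ is stochastic. If
no cluster splits, its eigenvalue one has multiplicity $d$, whatever the
$r_j$. Related uses of powers and normalization are familiar in subspace
clustering (Ji et al.\ 2015). Unlike Rules 1 and 2, this approach divides by
estimated row norms, which are close to zero for the unclustered series.

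\medskip
\noindent{\bf The largest overcount}. A cluster with $s\ge4$ factors and
$\eta>0$ is counted, in the worst case, either $s-2$ or $s-1$ times. We have
not determined which. For $s=3$ the answer is $s-2$ by Theorem \ref{t:gap}.

\medskip
\noindent{\bf Constants}. We have not optimized the constants or exponents in
Theorem \ref{t:gap}, or the threshold in Rule 2. The results of Section
\ref{s:asy} are asymptotic, and we make no claim about finite samples.

\section*{Supplementary Material}

We use Weyl's inequality, the Perron--Frobenius theorem and the following
standard facts about symmetric $N\times N$ matrices $X$ and $Y$. First,
\begin{equation}\label{f1}
\la_1(|X|)\ge\la_1(X),\qquad \big\|\,|X|-|Y|\,\big\|\le\|X-Y\|_F.
\end{equation}
Secondly,
\begin{equation}\label{f2}
\tr(XY)\ge\sum_{i=1}^N\la_i(X)\la_{N+1-i}(Y),
\end{equation}
with equality after a suitable orthogonal conjugation of $Y$. Thirdly, by Ky
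Fan's maximum principle, for $k\le N$,
\begin{equation}\label{f3}
\kappa_k(X):=\sum_{i=1}^k\la_i(X)_+
=\max\{\tr(XT):\ 0\preceq T\preceq I,\ \tr T\le k\},
\end{equation}
and the maximum is attained at a projection of rank at most $k$. We write
\[
[X,Y]=\sum_{i=1}^N\la_i(X)_+\,\la_{N+1-i}(Y)_+ .
\]

\subsection*{S.1\quad Four lemmas}

Let $U$ be $m\times s$ with $U^\top U=I_s$ and $s\ge2$. Put $P=UU^\top$ and
$K=|P|$. Since $\tr K=\|K\|_F^2=s$, we have $\la_1(K)\le\sqrt s<s$, and hence
$\la_2(K)>0$. Let $S$ be the matrix of the signs of the entries of $P$. For a
nonnegative vector $a\in\mathbb R^m$ put
\[
D_a=\diag(a),\qquad X_a=D_aSD_a,\qquad Q_a=U^\top X_aU .
\]

\begin{lemma}\label{l:nodal}
Let $\la=\la_2(K)$. There are nonnegative unit vectors $a$ and $b$ with
disjoint supports such that $Ka\ge\la a$ and $Kb\ge\la b$ entrywise, and
$\alpha=a^\top Ka$, $\beta=b^\top Kb$, $\gamma=a^\top Kb$ satisfy
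\begin{equation}\label{nodal}
\alpha\ge\la,\qquad\beta\ge\la,\qquad\gamma^2=(\alpha-\la)(\beta-\la).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\la$ has an eigenvector with entries of both signs. Write it as
$c_1a-c_2b$, where $c_1,c_2>0$ and $a,b$ are nonnegative unit vectors with
disjoint supports. Then
\begin{equation}\label{eig}
c_1(Ka-\la a)=c_2(Kb-\la b).
\end{equation}
The left side is nonnegative outside the support of $a$, and the right side is
nonnegative outside that of $b$. So both sides are nonnegative everywhere.
Multiplying (\ref{eig}) by $a^\top$ and by $b^\top$ gives
$c_1(\alpha-\la)=c_2\gamma$ and $c_1\gamma=c_2(\beta-\la)$, which imply
(\ref{nodal}).

Otherwise, decompose $K$ into irreducible blocks. An eigenvector of a block
for any eigenvalue other than its Perron root is orthogonal to a positive
vector, and so takes both signs. Hence $\la$ is the Perron root of some block.
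This root is simple and $K$ has two eigenvalues which are at least $\la$, so
another block has Perron root at least $\la$. Take $a$ and $b$ to be the unit
Perron vectors of these two blocks. Then $\alpha=\la\le\beta$ and $\gamma=0$.
\end{proof}

The next lemma is the usual link between $\Lambda_k$ and weighted sign
matrices (Chalmers and Lewicki 2010).

\begin{lemma}\label{l:fan}
For a nonnegative unit vector $a$ and $k\le m$, we have $\tr Q_a=a^\top Ka$,
$\|Q_a\|_F\le1$ and $\kappa_k(X_a)\le\Lambda_k$.
\end{lemma}

\begin{proof}
We have $\tr Q_a=\sum_{i,l}a_ia_lS_{il}P_{il}=a^\top Ka$ and
$\|Q_a\|_F^2\le\|X_a\|_F^2\le\sum_{i,l}a_i^2a_l^2=1$. For a projection $T$ of
rank at most $k$, $\tr(X_aT)\le a^\top|T|a\le\Lambda_k$. Now use (\ref{f3}).
\end{proof}

Lemmas \ref{l:inter} and \ref{l:round} together bound the interaction $\gamma$
from below.

\begin{lemma}\label{l:inter}
For all nonnegative vectors $a$ and $b$, $(a^\top Kb)^2\ge[Q_a,Q_b]$.
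\end{lemma}

\begin{proof}
Put $G=D_aPD_b$ and $\gamma=a^\top Kb=\sum_{i,l}|G_{il}|$. For $\ep>0$ let
$D_1$ and $D_2$ be the diagonal matrices with
\[
(D_1)_{ii}=\ep+\sum_l|G_{il}|,\qquad (D_2)_{ll}=\ep+\sum_i|G_{il}| .
\]
The Cauchy--Schwarz inequality gives
$(\xi^\top G\zeta)^2\le(\xi^\top D_1\xi)(\zeta^\top D_2\zeta)$ for all vectors
$\xi,\zeta$. Hence $\wt G=D_1^{-1/2}GD_2^{-1/2}$ satisfies $\|\wt G\|\le1$.
Note that $\wt G=L_1L_2^\top$, where $L_1=D_1^{-1/2}D_aU$ and
$L_2=D_2^{-1/2}D_bU$.

For $h=1,2$, obtain $S_h$ from $D_h^{1/2}SD_h^{1/2}$ by replacing its negative
eigenvalues by zero. As the entries of $S$ lie in $[-1,1]$,
\[
\|S_h\|_F\le\|D_h^{1/2}SD_h^{1/2}\|_F\le\tr D_h=\gamma+m\ep .
\]
Put $R_h=L_h^\top S_hL_h\succeq0$. Since $S_h\succeq D_h^{1/2}SD_h^{1/2}$, we
also have $R_1\succeq Q_a$ and $R_2\succeq Q_b$. Thus
$\la_i(R_1)\ge\la_i(Q_a)_+$ and $\la_i(R_2)\ge\la_i(Q_b)_+$ for all $i$. By
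(\ref{f2}),
\[
[Q_a,Q_b]\le\tr(R_1R_2)=\tr(S_1\wt GS_2\wt G^\top)
\le\|S_1\|_F\|S_2\|_F\le(\gamma+m\ep)^2 .
\]
Let $\ep\to0$.
\end{proof}

\begin{lemma}\label{l:round}
Let $1\le k\le m$. For $h=1,2$, let $Y_h$ be a symmetric $m\times m$ matrix,
let $V_h$ be an $m\times(2k+1)$ matrix with $\|V_h\|\le1$ and
$\|V_h\|_F^2\le k+1$, and put $Z_h=V_h^\top Y_hV_h$. Then
\begin{equation}\label{round}
[Z_1,Z_2]\ge\{\tr Z_1-\kappa_k(Y_1)\}_+\,\{\tr Z_2-\kappa_k(Y_2)\}_+ .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a trace inequality.} Let $T_1,T_2$ be of order $2k+1$, with
$0\preceq T_h\preceq I$ and $\tr T_h\le k+1$. Put $w_h=(\tr T_h-k)_+\in[0,1]$.
We claim that
\begin{equation}\label{basic}
\tr(T_1T_2)\ge w_1w_2 .
\end{equation}
We may assume $w_1,w_2>0$. Let $\tau_i=\la_i(T_1)$. By (\ref{f2}),
$\tr(T_1T_2)$ is at least a weighted sum of the $\tau_i$, whose weights lie in
$[0,1]$ and add up to $k+w_2$. Such a sum is smallest when the $k$ smallest
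$\tau_i$ have weight one and $\tau_{k+1}$ has weight $w_2$. Therefore
\[
\tr(T_1T_2)\ge w_2\tau_{k+1}+\sum_{i\ge k+2}\tau_i
\ge w_2\sum_{i\ge k+1}\tau_i\ge w_2(\tr T_1-k),
\]
which is (\ref{basic}).

\emph{Step 2: reduction to $Y_h\succeq0$.} Let $E_h$ project onto the span of
the eigenvectors of $Z_h$ with positive eigenvalues, and let $F_h$ project
onto $\calM(V_hE_h)$. Replace $V_h$ by $V_hE_h$ and $Y_h$ by $F_hY_hF_h$. The
conditions on $V_h$ are preserved. The new $Y_h$ is positive semidefinite,
because $(V_hE_h\xi)^\top Y_h(V_hE_h\xi)=\xi^\top E_hZ_hE_h\xi\ge0$ for every
$\xi$. The new $Z_h$ is $E_hZ_hE_h$, whose eigenvalues are the
$\la_i(Z_h)_+$. So the left side of (\ref{round}) is unchanged and $\tr Z_h$
does not decrease. Also $\kappa_k(Y_h)$ does not increase, since $F_hTF_h$ is
feasible in (\ref{f3}) whenever $T$ is. Hence we may assume $Y_h\succeq0$.
Multiplying $V_2$ on the right by an orthogonal matrix, we may further assume
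that $[Z_1,Z_2]=\tr(Z_1Z_2)$.

\emph{Step 3: integration over levels.} For $t>0$ let $J_h(t)$ project onto
the span of the eigenvectors of $Y_h$ with eigenvalues above $t$, and put
$T_h(t)=V_h^\top J_h(t)V_h$. Then
\[
Z_h=\int_0^\infty T_h(t)\,dt,\qquad
\kappa_k(Y_h)=\int_0^\infty\min\{k,\rank J_h(t)\}\,dt .
\]
Moreover $0\preceq T_h(t)\preceq I$ and
$\tr T_h(t)\le\min\{k+1,\rank J_h(t)\}$. Put $w_h(t)=\{\tr T_h(t)-k\}_+$. The
difference $\tr T_h(t)-\min\{k,\rank J_h(t)\}$ is nonpositive when
$\rank J_h(t)\le k$, and equals $\tr T_h(t)-k$ otherwise. It is therefore at
most $w_h(t)$, and
\[
\{\tr Z_h-\kappa_k(Y_h)\}_+\le\int_0^\infty w_h(t)\,dt .
\]
Finally, (\ref{basic}) gives
\[
\tr(Z_1Z_2)=\int_0^\infty\!\!\int_0^\infty\tr\{T_1(t)T_2(t')\}\,dt\,dt'
\ge\int_0^\infty w_1(t)\,dt\int_0^\infty w_2(t')\,dt' .\qedhere
\]
\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{t:main}}

Let $k=\lfloor s/2\rfloor$. For $P_0\in\mathcal P_k$, take $P=\diag(P_0,P_0)$
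if $s$ is even and $P=\diag(P_0,P_0,1)$ if $s$ is odd. Then
$P\in\mathcal P_s$ and $\la_2(|P|)\ge\la_1(|P_0|)$. So the supremum is at
least $\Lambda_k$.

Suppose now that $\la=\la_2(K)>\Lambda_k$ for some $P=UU^\top\in\mathcal P_s$.
Take $a$ and $b$ from Lemma \ref{l:nodal}. Obtain $V_1$ from $U$ by setting to
zero the rows outside the support of $a$, and $V_2$ likewise from $b$. Then
\[
Q_a=V_1^\top X_aV_1,\qquad Q_b=V_2^\top X_bV_2,\qquad \|V_h\|\le1,\qquad
\|V_1\|_F^2+\|V_2\|_F^2\le s .
\]
If $\|V_1\|_F^2\le k$, then $V_1V_1^\top$ is feasible in (\ref{f3}), and Lemma
\ref{l:fan} gives
\[
\la\le\alpha=\tr(X_aV_1V_1^\top)\le\kappa_k(X_a)\le\Lambda_k,
\]
a contradiction. The same argument applies to $V_2$. Hence $\|V_h\|_F^2>k$ for
both $h$, which is impossible if $s=2k$.

If $s=2k+1$, it follows that $\|V_h\|_F^2<k+1$ for both $h$. Lemmas
\ref{l:inter}, \ref{l:round} and \ref{l:fan}, together with
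$\alpha,\beta\ge\la>\Lambda_k$, give
\[
\gamma^2\ge[Q_a,Q_b]\ge(\alpha-\Lambda_k)(\beta-\Lambda_k)
>(\alpha-\la)(\beta-\la).
\]
This contradicts (\ref{nodal}).\qed

\subsection*{S.3\quad Proof of Theorem \ref{t:gap}}

Write $\eta=\eta(U)$ and $\la=\la_2(K)=1-\ep$.

\emph{The second inequality.} As $\la>0$, we may assume $\eta<1$. Let $E$
attain the minimum in (\ref{eta}). Obtain $U_0$ by replacing each $u_i$ by the
longer of $Eu_i$ and $(I-E)u_i$, with ties broken arbitrarily. Then
$\|U-U_0\|_F^2=\eta$. Also $U_0^\top U_0=ET_1E+(I-E)T_2(I-E)$ for some
$0\preceq T_h\preceq I$, so $\|U_0\|\le1$. All $s$ singular values of $U_0$
are at least $1-\sqrt\eta>0$. Hence $U_0U_0^\top$ consists of two nonzero
diagonal blocks, each with an eigenvalue of at least $(1-\sqrt\eta)^2$. Since
$\|UU^\top-U_0U_0^\top\|_F\le2\sqrt\eta$, (\ref{f1}) yields
$\la\ge(1-\sqrt\eta)^2-2\sqrt\eta\ge1-4\sqrt\eta$.

\emph{The first inequality.} Let $s\in\{2,3\}$. Theorem \ref{t:main} gives
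$\ep\ge0$, and since $\eta\le1$ we may assume $\ep\le1/2$. Take $a$ and $b$
from Lemma \ref{l:nodal}.

\emph{Step 1: $\gamma^2\le16\ep$.} Put $e=\alpha-1$ and $e'=\beta-1$, and
assume by symmetry that $e\ge e'$. Then $-\ep\le e'\le e\le\sqrt3-1<1$ and
$\gamma^2=(e+\ep)(e'+\ep)$. If $e'\le0$, this is at most $3\ep/2$.

Let $e'>0$. Put $\xi_i=\la_i(Q_a)_+$ and $\zeta_i=\la_i(Q_b)_+$, with
$\xi_3=\zeta_3=0$ if $s=2$. By Lemma \ref{l:fan}, $\sum\xi_i\ge1+e$,
$\sum\zeta_i\ge1+e'$, $\sum\xi_i^2\le1$ and $\zeta_1\le1$. Put
$\sigma=\xi_2+\xi_3$. For both values of $s$, Lemma \ref{l:inter} gives
\[
\gamma^2\ge\xi_2(\zeta_2+\zeta_3)+\xi_3\zeta_1
\ge e'\xi_2+(1-\zeta_1)\xi_2+\zeta_1\xi_3\ge e'\xi_2+\xi_3\ge e'\sigma .
\]
Next, $\xi_1\le(1-\sigma^2/2)^{1/2}\le1-\sigma^2/4$. So
$\sigma\ge e+\sigma^2/4$, and consequently $\sigma\ge e+e^2/4$. Comparing with
$\gamma^2\le ee'+2\ep e+\ep^2$, we obtain $e'e^2/4\le2\ep e+\ep^2$. If
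$e\ge\ep$ this implies $ee'\le12\ep$, while if $e<\ep$ then $ee'\le\ep^2$. In
both cases $\gamma^2\le16\ep$.

\emph{Step 2: one part is concentrated near a line.} Write
$u_i=\|u_i\|v_i$ with $\|v_i\|=1$. The matrices
$\Sigma_a=\sum_ia_i^2v_iv_i^\top$ and $\Sigma_b=\sum_ib_i^2v_iv_i^\top$ have
trace one. Put $w_a=1-\la_1(\Sigma_a)$ and $w_b=1-\la_1(\Sigma_b)$. The $i$-th
row of $K$ has norm $\|u_i\|$, so $\|u_i\|\ge(Ka)_i\ge\la a_i\ge a_i/2$.
Similarly $\|u_i\|\ge b_i/2$. Using (\ref{f2}) and $s\le3$,
\[
\gamma=\sum_{i,l}a_ib_l\|u_i\|\|u_l\|\,|v_i^\top v_l|
\ge\tfrac14\tr(\Sigma_a\Sigma_b)
\ge\tfrac14\la_2(\Sigma_a)\la_2(\Sigma_b)\ge\tfrac1{16}w_aw_b .
\]
By Step 1, $\min(w_a,w_b)\le8\ep^{1/4}$. What follows is symmetric in $a$ and
$b$, so assume that $w=w_a\le8\ep^{1/4}$.

\emph{Step 3: that line nearly splits off.} Let $\theta$ be a leading unit
eigenvector of $\Sigma_a$. Put $t_i=1-(v_i^\top\theta)^2$ and $g=|U\theta|$.
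Then $\sum_ia_i^2t_i=w$ and $\|g\|=1$. Decomposing each $u_i$ along $\theta$
and its orthogonal complement gives
$K_{il}\le g_ig_l+\|u_i\|\|u_l\|(t_it_l)^{1/2}$. As $\sum_i\|u_i\|^2\le3$,
\[
1-\ep\le\alpha\le(a^\top g)^2+\Big(\sum_ia_it_i^{1/2}\|u_i\|\Big)^2
\le a^\top g+3w .
\]
Hence $\|a-g\|^2\le2\ep+6w$. Take $E=\theta\theta^\top$ in (\ref{eta}), and
use $\min(t,1-t)\le2t(1-t)$ and $g_i^2=\|u_i\|^2(1-t_i)$. This gives
\[
\eta\le2\sum_ig_i^2t_i\le4\sum_ia_i^2t_i+4\|a-g\|^2
\le28w+8\ep\le232\,\ep^{1/4},
\]
as required.\qed

\subsection*{S.4\quad Proof of Theorem \ref{t:many}}

Define the $s\times s$ matrix $H$ by
\[
H_{kl}=\exp\Big\{-\frac{(k-l)^2}{2s^2}\Big\}-\cos\frac{k-l}{s}.
\]
Its diagonal is zero. Its other entries are positive, because $\tan t>t$
implies $\log\cos t<-t^2/2$ for $0<t<\pi/2$. The Gaussian kernel matrix is
positive definite and the cosine matrix has rank at most two. So $H$ is
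positive definite on a subspace of dimension $s-2$.

Let $e_1,\dots,e_s$ be the standard basis. For small $\ep>0$, let $U$ have the
$s^2$ rows
\[
\Big(1-\ep\sum_lH_{kl}\Big)^{1/2}e_k^\top\quad(1\le k\le s),\qquad
(\ep H_{kl}/2)^{1/2}(e_k\pm e_l)^\top\quad(1\le k<l\le s).
\]
Then $U^\top U=I_s$. The graph which joins rows with a nonzero inner product
is connected, so $\eta(U)>0$. Put $W=|U|$, for which $W^\top W=I_s+\ep H$.

Two distinct rows of $U$ share at most one nonzero coordinate, unless they
form one of the $\pm$ pairs. Hence $K=WW^\top-N$, where $N$ equals
$\ep H_{kl}$ at the two positions linking the pair indexed by $(k,l)$, and is
zero elsewhere. The corresponding rows of $W$ are $O(\ep^{1/2})$, so
$W^\top NW=O(\ep^2)$. Consequently
\[
W^\top(K-I)W=(I_s+\ep H)^2-(I_s+\ep H)-W^\top NW=\ep H+O(\ep^2).
\]
For small $\ep$, therefore, $K-I$ is positive definite on a subspace of
dimension $s-2$. That is, $\la_{s-2}(K)>1$.

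For the last statement, suppose that $\eta(U)>0$ and $\la_s(K)\ge1$. Since
$\|K\|_F^2=s$, we get $\la_1(K)=\dots=\la_s(K)=1$. But $K$ is irreducible once
its zero rows and columns are removed, so its largest eigenvalue is simple.
This is a contradiction.\qed

\subsection*{S.5\quad Proof of Theorem \ref{t:approx}}

Put $F=(I_p-\Pi)A$. Then
$F^\top F=A^\top F=I_{r_0}-A^\top\Pi A\succeq(1-q_0^2)I_{r_0}$. Let
$P_F=F(F^\top F)^{-1}F^\top$. Both $AA^\top+P_*$ and $\Pi+P_F$ are the
projection onto $\calM(A)+\calM(B)$. Hence $\Delta=P_F-AA^\top$, and
\[
\|\Delta\|_F^2=2r_0-2\tr(A^\top P_FA)=2r_0-2\tr(F^\top F)=2\|A^\top B\|_F^2 .
\]
Let $A_j$ consist of the rows of $A$ in the $j$-th cluster, so that
$\|A_j\|_F=O(p^{-\delta/2})$. The corresponding rows of $\Pi A$ form the
matrix $B_jB_j^\top A_j$, and each has norm
$O(p^{(\delta-1)/2}p^{-\delta/2})=O(p^{-1/2})$. The remaining rows of $\Pi A$
are zero. Thus all the rows of $A$ and $F$ have norm $O(p^{-1/2})$, uniformly,
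which gives $\max_{i,l}|\Delta_{il}|=O(p^{-1})$.

The matrix $|P_*|-|\Pi|-|\Delta|$ vanishes outside the $d$ diagonal blocks,
since $\Pi$ does. Inside them its entries are $O(p^{-1})$. Its spectral norm
is therefore $O(p^{-1}\max_jp_j)=O(p^{-\delta})$, which is $o(1/\log n)$
because $n=O(p)$. Now (\ref{ap1}) follows from (\ref{f1}) and Assumption
\ref{a:est}.

Let $\tau=p^{-1}\log p$, and define $K_*$ as $\wt K$ with $P_*$ in place of
$\wh P$. For large $p$ we have $\max_{i,l}|\Delta_{il}|\le\tau$. Then
$K_*-|\Pi|$ vanishes outside the $d$ diagonal blocks and has entries bounded
by $2\tau$ inside them. So
$\|K_*-|\Pi|\,\|=O(p^{-\delta}\log p)=o(1/\log n)$. Since
$x\mapsto(|x|-\tau)_+$ is 1-Lipschitz, $\|\wt K-K_*\|\le\|\wh P-P_*\|_F$. This
proves (\ref{ap2}).\qed

\subsection*{S.6\quad Proof of Theorem \ref{t:count}}

The nonzero eigenvalues of $|\Pi|$ are those of its blocks $|B_jB_j^\top|$. By
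(\ref{ap2}), the ordered eigenvalues of $\wt K$ and $|\Pi|$ differ by
$o_p(1/\log n)$, uniformly in the index.

(i) By (\ref{f1}) each block has an eigenvalue of at least one. Hence
$\la_d(|\Pi|)\ge1$.

(ii) A block with $r_j=1$ has rank one. For the other blocks Theorem
\ref{t:gap} applies. So, for large $n$,
\[
\la_{d+1}(|\Pi|)\le1-\min_j\{\eta(B_j)/232\}^4\le1-2/\log n .
\]
Together with (i), this proves the claim.

(iii) Fix $U$ as in Theorem \ref{t:many}. For even $M$, let every $B_j$
consist of $M$ stacked copies of $M^{-1/2}U$. Put $p=dMs^2$, with $d$ of order
$M^{\delta/(1-\delta)}$, and let $M\to\infty$. Then $\eta(B_j)=\eta(U)$, and
$|B_jB_j^\top|$ has the same nonzero eigenvalues as $|UU^\top|$. Let $r_0=1$.
In each cluster, let $A$ equal $p^{-1/2}$ on half of the copies and
$-p^{-1/2}$ on the others. Then $A^\top B=0$, the conditions on the dimensions
and loadings hold, and $\la_{(s-2)d}(|\Pi|)>1$.

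Finally, if $\|A^\top B\|_F=o(1/\log n)$, then
$\|\,|\Delta|\,\|\le\|\Delta\|_F=o(1/\log n)$. By (\ref{ap1}), the bound
(\ref{ap2}) then holds with $|\wh P|$ in place of $\wt K$, and the same
arguments apply to $\wh d$.\qed

\subsection*{S.7\quad Proof of Theorem \ref{t:unif}}

Rescaling does not change the column spaces. So let the rows be drawn from the
uniform law $\mu$ on $[-\sqrt3,\sqrt3]^s$, $s=r_j$, which has identity
covariance. Define the compact self-adjoint operator
$\mathcal Kf(x)=\int|x^\top y|f(y)\,\mu(dy)$ on $L^2(\mu)$. If $\|f\|=1$, the
function $\phi=\mathcal Kf$ is even. It is also 1-Lipschitz, as
\[
|\phi(x)-\phi(x')|\le\int|(x-x')^\top y|\,|f(y)|\,\mu(dy)\le\|x-x'\| .
\]
The Neumann eigenfunctions of the cube are
$\prod_i\cos\{k_i\pi(x_i+\sqrt3)/(2\sqrt3)\}$, for nonnegative integers $k_i$.
They have eigenvalues $\pi^2\sum_ik_i^2/12$ and parity $(-1)^{\sum_ik_i}$. The
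nonconstant even ones have $\sum_ik_i^2\ge2$. Expanding $\phi$ in this basis
gives
\[
\operatorname{Var}_\mu(\phi)\le\frac6{\pi^2}\int\|\nabla\phi\|^2d\mu
\le\frac6{\pi^2}.
\]
If moreover $\int f\,d\mu=0$, then
$\langle f,\mathcal Kf\rangle\le\operatorname{Var}_\mu(\phi)^{1/2}$. By the
min--max principle, $\la_2(\mathcal K)\le\sqrt6/\pi$.

Let $\Xi_j$ be the random matrix for the $j$-th cluster, $\mu_j$ the empirical
law of its rows, and $\Sigma_j=p_j^{-1}\Xi_j^\top\Xi_j$. Let $\omega_j$ be the
quadratic Wasserstein distance between $\mu_j$ and $\mu$. Partition the cube
into finitely many cells of arbitrarily small diameter. We have $d\le p$,
$p_j\ge C^{-1}p^{1-\delta}$ and $r_j\le C$. So Hoeffding's inequality and the
union bound show that all the cell frequencies converge in probability,
uniformly in $j$. Hence $\max_j\omega_j=o_p(1)$ and
$\max_j\|\Sigma_j-I\|_F=o_p(1)$. Also
\[
\|B_jB_j^\top-p_j^{-1}\Xi_j\Xi_j^\top\|_F=\|I-\Sigma_j\|_F .
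\]

Take an optimal coupling $(X,Y)$ of $\mu_j$ and $\mu$, with an independent
copy $(X',Y')$. The kernels $|X^\top X'|$ and $|Y^\top Y'|$ define operators
on the $L^2$ space of the coupling. Their nonzero eigenvalues are those of
$p_j^{-1}|\Xi_j\Xi_j^\top|$ and of $\mathcal K$, respectively. Their
Hilbert--Schmidt distance is at most $2(3r_j)^{1/2}\omega_j$. By (\ref{f1})
and Weyl's inequality,
\[
\la_2(|B_jB_j^\top|)\le\sqrt6/\pi+2(3r_j)^{1/2}\omega_j+\|I-\Sigma_j\|_F ,
\]
which proves the first claim.

The deterministic bounds in Section S.5 are valid on the event that Assumption
\ref{a:load} holds, so (\ref{ap2}) remains true. As $\sqrt6/\pi<1$, the second
claim follows as in Theorem \ref{t:count}(ii).\qed

\section*{References}
\begin{description}
\item Ando, T. and Bai, J. (2017). Clustering huge number of financial time
series: a panel data approach with high-dimensional predictors and factor
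structures. {\sl Journal of the American Statistical Association}, {\bf 112},
1182--1198.
\item Basso, G. (2020). Almost minimal orthogonal projections.
{\tt arXiv:2001.08698}.
\item Chalmers, B.L. and Lewicki, G. (2010). A proof of the Gr\"unbaum
conjecture. {\sl Studia Mathematica}, {\bf 200}, 103--129.
\item Charles, Z.B., Farber, M., Johnson, C.R. and Kennedy-Shaffer, L. (2013).
Nonpositive eigenvalues of hollow, symmetric, nonnegative matrices. {\sl SIAM
Journal on Matrix Analysis and Applications}, {\bf 34}, 1384--1400.
\item Costeira, J.P. and Kanade, T. (1998). A multibody factorization method
for independently moving objects. {\sl International Journal of Computer
Vision}, {\bf 29}, 159--179.
\item Der\c{e}gowska, B. and Lewandowska, B. (2023). A simple proof of the
Gr\"unbaum conjecture. {\sl Journal of Functional Analysis}, {\bf 285},
109950.
\item Fiedler, M. (1975). A property of eigenvectors of nonnegative symmetric
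matrices and its application to graph theory. {\sl Czechoslovak Mathematical
Journal}, {\bf 25}, 619--633.
\item He, Y., Ma, X., Wang, X. and Wang, Y. (2025). Factor modelling for
biclustering large-dimensional matrix-valued time series.
{\tt arXiv:2502.06397}.
\item Hong, Y. (1988). Bounds of eigenvalues of a graph. {\sl Acta
Mathematicae Applicatae Sinica}, {\bf 4}, 165--168.
\item Ji, P., Salzmann, M. and Li, H. (2015). Shape interaction matrix
revisited and robustified: efficient subspace clustering with corrupted and
incomplete data. {\tt arXiv:1509.02649}.
\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time
series: inference for the number of factors. {\sl The Annals of Statistics},
{\bf 40}, 694--726.
\item Sivashankar, V., Tang, Q. and Wakhare, T. (2026). Graph eigenvalues and
projection constants. {\tt arXiv:2608.02429}.
\item Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2024). Factor modeling for
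clustering high-dimensional time series. {\sl Journal of the American
Statistical Association}, {\bf 119}, 1252--1263. {\tt arXiv:2101.01908}.
\end{description}

\end{document}
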